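# Sharp and finite-sample valid inference for the average cluster effect ratio: re-pairing bounds, computation, and the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract**: The average cluster effect ratio (ACER) summarizes heterogeneous treatment effects in a paired cluster-randomized encouragement experiment. Zhang, Heng, Mackay and Ye (2020) gave an asymptotically valid test for it that requires solving a mixed integer quadratically-constrained program. We construct a test that is valid in finite samples and can be inverted in $O(K^3)$ operations, where $K$ is the number of pairs. Its confidence interval converges to the sharp bounds on the ACER. These bounds use the pairing, and they can be a single point when the optimal transport bounds based on the two marginal distributions are wide. With bounded cluster sizes and a bounded $q$th moment of the outcomes, $q\ge2$, the interval exceeds the sharp bounds by $O\{K^{-(1-1/q)/2}\}$, and no valid procedure has a better worst-case rate. The optimal rate under a fourth-moment condition is therefore $K^{-3/8}$. For finite $q$, the same rate holds for arbitrary cluster sizes if the bounds are computed with a slightly smaller minimum compliance rate. We show that some such relaxation is necessary.

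**Keywords**: Instrumental variable; Matched pairs; Minimax rate; Optimal transport; Partial identification; Randomization-based inference

## 1 Introduction

### 1.1 Cluster-level encouragement and the average cluster effect ratio

An instrumental variable often acts on groups of people, as when a surgeon's preference for a technique affects all of her patients. Zhang et al. (2020), henceforth ZHMY, analyze such data by pairing similar clusters and treating the pairs as a randomized encouragement experiment. Each cluster has an effect ratio: the effect of encouragement on its outcome divided by the effect on its treatment uptake. The ACER is the unweighted mean of these ratios.

The denominators are not observed. ZHMY minimize a studentized statistic over all denominators that satisfy box constraints and a constraint on average compliance. Their main result, Proposition 3, is that this test is asymptotically valid. It gives no guarantee on finite-sample level, running time or power. It also leaves open which values of the ACER any test could reject.

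### 1.2 Our contribution

We address these questions under ZHMY's design and causal assumptions. In Section 3, we derive the sharp bounds on the ACER. Existing optimal transport methods for partially identified effects couple the distribution of encouraged units with that of control units (Ji et al., 2023; Ober-Reynolds, 2023). A paired design reveals more than these two distributions, and its sharp bounds come from coupling the distribution of *pairs* with itself.

In Section 4, we construct a polynomial-time confidence interval with finite-sample coverage and bound its distance from the sharp bounds (Proposition 2). We then prove a matching lower bound (Proposition 3). We follow Ji et al. (2023) in estimating dual variables on one part of the data and averaging them on another. The new elements are the paired bounds, the treatment of the compliance constraint, and the exact rate.

Section 5 gives an example in which ZHMY's test never rejects $\pm7/6$, the marginal transport bounds are $[-1/2,1/2]$, and our interval shrinks to the true value $0$. Supplementary Material A reviews related work, and Supplementary Material B contains the proofs.

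## 2 Notation and setup

### 2.1 Design and IV assumptions

There are $K\ge4$ pairs of clusters, indexed by $kj$ with $k=1,\dots,K$ and $j=1,2$. We keep ZHMY's cluster-level SUTVA and exclusion restriction, which allow interference within a cluster. Let $d_{Tkj}$ and $r_{Tkj}$ be the fraction treated and the mean outcome in cluster $kj$ under encouragement. Let $d_{Ckj}$ and $r_{Ckj}$ be the same quantities under control. We call this fixed collection the *population*. The estimand is

$$
\lambda_{\rm ACER}=\frac1{2K}\sum_{k=1}^K\sum_{j=1}^2\frac{r_{Tkj}-r_{Ckj}}{d_{Tkj}-d_{Ckj}} .
$$

The following two assumptions, both used by ZHMY, hold throughout.

- **Strict relevance (their A3′).** For a known $\iota\in(0,1]$, $d_{Tkj}-d_{Ckj}\ge\iota$ for all $k,j$.
- **Paired randomization.** One cluster in each pair is encouraged, as determined by independent fair coins.

Each cluster may carry a pre-treatment label $s_{kj}$ from a set $\mathcal S$ of $S$ elements. The label may be constant, a hospital type, or the cluster size if sizes are bounded.

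### 2.2 Records of a pair

A *record* $w=(s_T,s_C,d_T,d_C,r_T,r_C)\in\mathcal S^2\times[0,1]^2\times\mathbb R^2$ describes the encouraged cluster and the control cluster of a pair. Pair $k$ has two potential records,

$$
w_{k1}=(s_{k1},s_{k2},d_{Tk1},d_{Ck2},r_{Tk1},r_{Ck2}),\qquad
w_{k2}=(s_{k2},s_{k1},d_{Tk2},d_{Ck1},r_{Tk2},r_{Ck1}).
$$

The observed record $W_k$ equals each of them with probability $1/2$. We omit labels when they are constant.

**Definition 1.** For $\theta>0$, records $w,w'$ are *$\theta$-compatible*, written $w\sim_\theta w'$, if

$$
s_T=s'_C,\qquad s'_T=s_C,\qquad d_T-d'_C\ge\theta,\qquad d'_T-d_C\ge\theta .
$$

For such records, let

$$
c(w,w')=\frac12\left\{\frac{r_T-r'_C}{d_T-d'_C}+\frac{r'_T-r_C}{d'_T-d_C}\right\}.
$$

Both $\sim_\theta$ and $c$ are symmetric. By construction,

$$
w_{k1}\sim_\iota w_{k2},\qquad \lambda_{\rm ACER}=\frac1K\sum_{k=1}^K c(w_{k1},w_{k2}). \tag{1}
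$$

Let $P_K=(2K)^{-1}\sum_{k,j}\delta_{w_{kj}}$, and write $Pf=\int f\,dP$. Put $\rho(w)=\max(|r_T|,|r_C|)$, and let $\|\rho\|_q$ be its norm in $L^q(P_K)$.

## 3 Re-pairing bounds

The data are informative about $P_K$, but they do not show which two records belong to the same pair.

**Definition 2.** Let $\Pi_\theta(P)$ be the set of symmetric laws of $(w,w')$ that have both marginals equal to $P$ and satisfy $w\sim_\theta w'$ almost surely. The *re-pairing bounds* are

$$
L_\theta(P)=\inf_{\pi\in\Pi_\theta(P)}\pi c,\qquad U_\theta(P)=\sup_{\pi\in\Pi_\theta(P)}\pi c .
$$

By (1), $L_\iota(P_K)\le\lambda_{\rm ACER}\le U_\iota(P_K)$.

A procedure can be tailored to one finite population, so we state sharpness for randomly drawn populations. *Sampling from $\pi$* means drawing $(w_{k1},w_{k2})$, $k\le K$, independently from $\pi$ and then running the experiment.

**Proposition 1.** *Let $P\rho<\infty$ and $\Pi_\iota(P)\neq\emptyset$. Let $[\widehat L,\widehat U]$ be a possibly randomized function of $W_1,\dots,W_K$. Suppose that it covers $\lambda_{\rm ACER}$ with probability at least $1-\alpha-o(1)$ under sampling from each $\pi\in\Pi_\iota(P)$. Then, under each such $\pi$ and for each $\delta>0$,*

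$$
\liminf_{K\to\infty}{\rm pr}\{\widehat U\ge U_\iota(P)-\delta\}\ge1-\alpha,\qquad
\liminf_{K\to\infty}{\rm pr}\{\widehat L\le L_\iota(P)+\delta\}\ge1-\alpha .
$$

**Remark 1.** Suppose that the label either determines the cluster size or does not restrict it. Then any two $\iota$-compatible records of actual clusters are the two records of a pair satisfying ZHMY's assumptions. To construct the pair, take a common denominator of the treatment fractions as the cluster size and always treat the lowest-numbered individuals. Each cluster's two treatment vectors differ, so the exclusion restriction does not constrain its outcomes. Proposition 1 therefore applies to every valid procedure based on the records.

**Remark 2.** The *marginal transport bounds* optimize the mean effect ratio over couplings of the law of $(s_T,d_T,r_T)$ with that of $(s_C,d_C,r_C)$, subject to $s_T=s_C$ and $d_T-d_C\ge\iota$. Any $\pi\in\Pi_\iota(P)$ gives such a coupling, with value $\pi c$, by joining the encouraged half of $w$ to the control half of $w'$. Hence the re-pairing bounds always lie within the marginal bounds. Section 5 shows that the inclusion can be strict.

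## 4 A finite-sample valid test with optimal rate

### 4.1 Developing the test

Call a function $F$ on records a *score* if

$$
\{F(w)+F(w')\}/2\ge c(w,w')\quad\text{whenever } w\sim_\iota w'. \tag{2}
$$

By (1), the expectation of $K^{-1}\sum_kF(W_k)$ is then at least $\lambda_{\rm ACER}$. Our task is to learn a nearly optimal score.

We first replace the compatibility constraint by a smooth penalty. Fix $\eta\in(0,\iota/2]$ and set

$$
J=S^2\lceil1/\eta\rceil^2,\qquad A=8J/\iota,\qquad h=1/\lceil\sqrt K\rceil .
$$

Let $\psi(u)=0$ for $u\le\iota-\eta$ and $\psi(u)=1$ for $u\ge\iota$. In between, let $\psi(u)=10x^3-15x^4+6x^5$ with $x=(u-\iota+\eta)/\eta$. This function is nondecreasing and twice continuously differentiable.

For $M\ge1$, let $\mathcal W_M=\{w:\rho(w)\le M\}$. Let $w^M$ be $w$ with both outcomes clipped to $[-M,M]$, and put $e_M=(\rho-M)_+$. For $w,w'\in\mathcal W_M$, define

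$$
c_M=\chi c-(1-\chi)AM,\qquad
\chi(w,w')=\mathbf 1\{s_T=s'_C,\ s'_T=s_C\}\,\psi(d_T-d'_C)\,\psi(d'_T-d_C),
$$

with $\chi c=0$ where $\chi=0$. For $(\iota-\eta)$-compatible records in $\mathcal W_M$ we have $|c|\le4M/\iota$. Hence $|c_M|\le AM$.

For $v_1,\dots,v_m\in\mathcal W_M$, consider the assignment problem and its linear programming dual,

$$
T_M(v_1,\dots,v_m)=\max_\sigma\frac1m\sum_{l}c_M(v_l,v_{\sigma(l)})
=\min\Big\{\frac1m\sum_l(x_l+y_l):\ x_l+y_{l'}\ge c_M(v_l,v_{l'})\ \ \forall\, l,l'\Big\}, \tag{3}
$$

where $\sigma$ ranges over permutations. Lemma 1 shows that the penalty is large enough, although $A$ depends on neither $K$ nor the cluster sizes.

**Lemma 1.** *For every $M\ge1$,*

$$
T_M(w_{11}^M,\dots,w_{K2}^M)\le U_{\iota-\eta}(P_K)+4P_Ke_M/\iota .
$$

Given a training set of $m$ observed records, we build a score in three steps.

1. Let $M$ be the smallest of $1,2,4,\dots$ such that at most $\sqrt K$ training records have $\rho>M$.
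2. Let $G\subset\mathcal W_M$ be the grid on which fractions are multiples of $h$ and outcomes are multiples of $Mh$. Obtain $[w]\in G$ from $w^M$ by rounding $d_T,r_T$ up and $d_C,r_C$ down.
3. Solve the dual in (3) for the rounded training records $v_1,\dots,v_m$, and set

$$
g(v)=\max_{l\le m}\{c_M(v,v_l)-y_l\},\qquad g^*(v)=\max_{v'\in G}\{c_M(v,v')-g(v')\}, \tag{4}
$$

$$
F(w)=g([w])+g^*([w])+4Mh/\iota^2+2e_M(w)/\iota . \tag{5}
$$

**Lemma 2.** *For every training set, $F$ is a score. Its values on $\{\rho\le B\}$ lie in an interval of length $\Omega=4AM+2B/\iota$.*

---

**Algorithm 1.** Testing $H_0:\lambda_{\rm ACER}=\lambda_0$ at level $\alpha$

**Input:** $W_1,\dots,W_K$, $\iota$, $\eta$, $B>0$, and $\alpha\in(0,1)$.

1. For each $l\le K/2$, use an independent fair coin to send one of the pairs $2l-1,2l$ to fold 1 and the other to fold 2. If $K$ is odd, send pair $K$ to fold 2. Let $K_t$ be the size of fold $t$.
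2. For $t=1,2$, construct $F_t$ and $\Omega_t$ from the *other* fold. Let $\overline F_t$ and $V_t$ be the mean and sample variance of $F_t(W_k)$ over fold $t$.
3. With $\ell=\log(8/\alpha)$, compute
$$
\widehat U=\sum_{t=1}^2\frac{K_t}{K}\left\{\overline F_t+\sqrt{\frac{2V_t\ell}{K_t}}+\frac{7\Omega_t\ell}{3(K_t-1)}\right\}. \tag{6}
$$
4. Repeat Steps 2 and 3 with all outcomes negated, and call the result $-\widehat L$.
5. Reject $H_0$ if $\lambda_0\notin[\widehat L,\widehat U]$.

---

We measure an interval by its excess over the re-pairing bounds,

$$
{\rm exc}_\theta=\{\widehat U-U_\theta(P_K)\}_++\{L_\theta(P_K)-\widehat L\}_+ .
$$

For $2\le q\le\infty$, put $\varepsilon_K=K^{-(1-1/q)/2}$. Our main result follows. The population is fixed, and probabilities refer only to the randomization and the split.

**Proposition 2.** *Algorithm 1 has the following properties.*

*(a) If $\|\rho\|_\infty\le B$, then ${\rm pr}(\widehat L\le\lambda_{\rm ACER}\le\widehat U)\ge1-\alpha$.*

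*(b) If $\|\rho\|_q\le\mu$ for some $2\le q<\infty$, then, for arbitrary cluster sizes,*

$$
\mathbb E({\rm exc}_{\iota-\eta})\le C(\varepsilon_K+B/K).
$$

*The constant $C$ depends only on $\iota,\eta,S,\alpha,q,\mu$, and is at most polynomial in $1/\eta$. For $q=\infty$, the bound holds with $\varepsilon_K$ multiplied by $(\log K)^{3/2}$.*

*(c) Suppose that cluster sizes are at most $n$. Choose $\eta$ so small that no difference of two fractions with denominators at most $n$ lies in $[\iota-\eta,\iota)$. If $\|\rho\|_q\le\mu$ for some $2\le q\le\infty$, then*

$$
\mathbb E({\rm exc}_\iota)\le C(\varepsilon_K+B/K),
$$

*where $C$ may also depend on $n$.*

**Remark 3.** The bound $B$ may be very loose. Since $\|\rho\|_\infty\le(2K)^{1/q}\|\rho\|_q$, the choice $B=\mu\sqrt{2K}$ gives finite-sample coverage on the whole moment class without changing the rate.

The choice $B=\sqrt K$ needs no knowledge of $q$ or $\mu$. If $\|\rho\|_4\le\mu$, it gives coverage at least $1-\alpha$ for every $K\ge2\mu^4$. ZHMY's Condition S1, as used in their Lemma 1, bounds the fourth moments of $r_{Tkj}/(d_{Tkj}-d_{Ckj})$ and $r_{Ckj}/(d_{Tkj}-d_{Ckj})$. It therefore implies $\limsup_K\|\rho\|_4<\infty$. Thus Algorithm 1 is asymptotically valid under their conditions, without an added assumption of bounded outcomes.

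Letting $\eta$ decrease slowly gives convergence to the sharp bounds for arbitrary cluster sizes.

**Corollary 1.** *Sample from $\pi\in\Pi_\iota(P)$, where $P\rho^q<\infty$ for some finite $q>2$. Run Algorithm 1 with $B=\sqrt K$ and $\eta=\iota/(2\log K)$. Then $(\widehat L,\widehat U)$ converges in probability to $(L_\iota(P),U_\iota(P))$.*

### 4.2 Optimality

Call an interval *honest* over a class of populations if its smallest coverage probability over the class is at least $1-\alpha-o(1)$. In the next result, the interval may use all individual-level data.

**Proposition 3.** *(a) Let $\lceil n\iota\rceil<n$, $2\le q\le\infty$ and $\mu>0$. Consider the populations with a constant label, all cluster sizes equal to $n$, and $\|\rho\|_q\le\mu$. Every honest interval satisfies*

$$
\liminf_{K\to\infty}\ \varepsilon_K^{-1}\sup\mathbb E({\rm exc}_\iota)>0,
$$

*even if the supremum is restricted to populations with $L_\iota(P_K)=U_\iota(P_K)$.*

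*(b) Let $\iota=1/4$. Consider the populations with a constant label, binary outcomes and unrestricted cluster sizes. Every honest interval satisfies*

$$
\liminf_{K\to\infty}\ \sup\mathbb E({\rm exc}_\iota)\ge(1-\alpha)/2 .
$$

The condition $\lceil n\iota\rceil<n$ says only that strict relevance does not force perfect compliance. Propositions 2(c) and 3(a) identify the minimax rate, with no logarithmic gap. It is $K^{-3/8}$ under a fourth moment and $K^{-1/2}$ for bounded outcomes. Proposition 3(b) shows that $\iota-\eta$ cannot in general be replaced by $\iota$ in Proposition 2(b), whatever procedure is used.

### 4.3 Optimization and computation

The Hungarian method solves (3) and its dual in $O(K^3)$ arithmetic operations. The grid $G$ has $O(S^2K^2)$ points. Evaluating $g$ on $G$, and then $g^*$ at the held-out records, takes $O(S^2K^3)$ operations. The entire confidence interval therefore requires four assignment problems and $O(S^2K^3)$ operations. By comparison, ZHMY solve a mixed integer program for each $\lambda_0$.

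**Remark 4.** The constant $A$ is large, and we do not claim that (6) gives a shorter interval than ZHMY's with a few hundred pairs. The tests can be combined by rejecting when theirs rejects at level $\alpha$ or ours rejects at level $1/K$. The combined test has asymptotic level $\alpha$ and rejects whenever theirs does. Because $\alpha$ enters only through $\ell$ in (6), it keeps our excess bounds up to a factor $\log K$.

## 5 Example

Let $K$ be a multiple of 3, let every cluster have three individuals, and let $\iota=1/3$. The two clusters in each pair are identical. There are three equally frequent types of pair, with records

$$
w^1=(\tfrac23,\tfrac13,0,0),\qquad w^2=(\tfrac23,\tfrac13,1,1),\qquad w^3=(1,0,1,1).
$$

The treatment has no effect, so $\lambda_{\rm ACER}=0$. Joining the encouraged half of $w^i$ to the control half of $w^j$ is always allowed. It gives the effect ratio in position $(i,j)$ of

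$$
\begin{pmatrix}0&-3&-3/2\\ 3&0&0\\ 3/2&0&0\end{pmatrix}.
$$

The matrix is antisymmetric, so $c(w^i,w^j)=0$ for all $i,j$. Both re-pairing bounds are $0$. By Proposition 2(c), our interval with $B=1$ has expected length $O(K^{-1/2})$.

The marginal transport bounds are attained at permutations of the three types. The identity and the transpositions give $0$, and the two cycles give $\pm1/2$. These bounds are therefore $[-1/2,1/2]$.

For ZHMY's test with the ordinary sample variance, assign complier counts $(1,2)$, $(1,2)$ and $(1,3)$ to the encouraged and control clusters of the three types. These counts satisfy their box constraints. The implied average compliance is $5/9$, the center of their interval for that quantity. Their estimate of the ACER is then

$$
\tfrac13\{0+(3-\tfrac32)+(3-1)\}=\tfrac76 .
$$

Exchanging the counts within pairs gives $-7/6$. Their minimized statistic is zero at $\lambda_0=\pm7/6$, so neither value is rejected for any $K$.

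## Supplementary Material A: Literature Review

The closest work is ZHMY, from which we take the design, the estimand and the relevance assumption. Baiocchi et al. (2010) and Kang and Keele (2018) studied pooled effect ratios, which are ratios of averages and are point identified. Chen et al. (2025) developed bounds and randomization inference in matched IV studies for a different estimand. Recent finite-sample methods for matched pairs, such as Freidling (2026) and P. Zhang (2026), concern average treatment effects.

Ji et al. (2023), Ober-Reynolds (2023), Gao et al. (2024) and Lin et al. (2025) use optimal transport to bound functionals of the joint law of potential outcomes. They start from the marginal laws, possibly conditional on covariates. Ji et al. prove asymptotic validity for arbitrary estimated dual variables, and sharpness under conditions on their estimation. With the label as covariate, these approaches target the marginal bounds of Remark 2. The further information in a paired design reflects a classical fact: consistent bivariate laws around a four-cycle need not have a joint extension (Vorob'ev, 1962; Fine, 1982). We are not aware of an earlier use of this fact to sharpen bounds in paired experiments.

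Bounding empirical transport errors through the entropy of convex or semiconvex dual functions is an established technique (Chizat et al., 2020; Hundrieser et al., 2024). Our entropy bound adapts the approximation argument of Dudley (1974), using Minty's (1962) map $z\mapsto z+\nabla\phi(z)$. Dyadic shells are used as in Fournier and Guillin (2015). For finite costs dominated by a sum of marginal functions, Staudt and Hundrieser (2025) show that slightly more than two moments of those functions preserve the rate of the bounded case. Our problem has forbidden pairs, and Proposition 3(a) shows that no finite moment does so.

## Supplementary Material B: Proofs

### B.1: Proof of Proposition 1

Under every $\pi\in\Pi_\iota(P)$, the $W_k$ are independent with law $P$. The law of $(\widehat L,\widehat U)$ therefore does not depend on $\pi$.

Since $|c(w,w')|\le\{\rho(w)+\rho(w')\}/\iota$ on $\iota$-compatible records, $c$ is integrable and $U_\iota(P)$ is finite. Choose $\pi'$ with $\pi'c>U_\iota(P)-\delta/2$. Under $\pi'$, (1) and the law of large numbers give $\lambda_{\rm ACER}\to\pi'c$. Coverage under $\pi'$ gives the first claim. The second is symmetric. ∎

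### B.2: Proof of Lemma 1

Compatibility does not involve outcomes. If $w\sim_\theta w'$, then

$$
|c(w,w')-c(w^M,w'^M)|\le\{e_M(w)+e_M(w')\}/\theta. \tag{7}
$$

List the $2K$ clipped records as $v_1,\dots,v_{2K}$. Let $\tau$ exchange the two indices of each pair, so that $v_i\sim_\iota v_{\tau(i)}$. Let $c^\flat$ equal $c$ on $(\iota-\eta)$-compatible records and $-AM$ elsewhere. Then $c_M\le c^\flat$.

Let $\sigma$ maximize $\sum_ic^\flat(v_i,v_{\sigma(i)})$. We claim that $v_i\sim_{\iota-\eta}v_{\sigma(i)}$ for all $i$.

Partition the records into $J$ cells, according to their two labels and a square of side at most $\eta$ containing $(d_T,d_C)$. Draw an arc $i\to i'$ if some record in the cell of $v_i$ is $\iota$-compatible with $v_{\sigma(i')}$. This graph has three properties.

- An arc $i\to i'$ implies $v_i\sim_{\iota-\eta}v_{\sigma(i')}$.
- Indices in the same cell have the same out-neighbors.
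- Every index lies on a directed cycle, because $i\to\sigma^{-1}\tau(i)$ is always an arc and $\sigma^{-1}\tau$ is a permutation.

Suppose that the claim fails at $i_0$. Take a shortest cycle $i_0\to i_1\to\dots\to i_m=i_0$. If $i_a$ and $i_b$ shared a cell for some $0\le a<b<m$, the arc $i_a\to i_{b+1}$ would give a shorter cycle through $i_0$. Hence $m\le J$.

Reassign $i_a$ to $\sigma(i_{a+1})$ for $0\le a<m$. This gives another permutation. Its $m$ new terms are each at least $-4M/\iota$. One of the replaced terms is $-AM$, and the others are at most $4M/\iota$. The sum therefore increases by at least

$$
AM-(2J-1)\,4M/\iota>0,
$$

a contradiction. This proves the claim.

Apply $\sigma$ to the unclipped records and symmetrize the resulting coupling. This gives an element of $\Pi_{\iota-\eta}(P_K)$. Inequality (7) with $\theta=\iota-\eta\ge\iota/2$ completes the proof. ∎

### B.3: Proof of Lemma 2

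Let $w\sim_\iota w'$. The directions of rounding ensure that $[w]\sim_\iota[w']$.

Consider either ratio $a/u$ in $c(w^M,w'^M)$. After rounding it becomes $a'/u'$, where $a\le a'$, $|a'|\le2M$ and $\iota\le u\le u'\le u+2h$. Thus

$$
a/u\le a'/u\le a'/u'+4Mh/\iota^2 .
$$

Together with (7), this gives

$$
c(w,w')\le c_M([w],[w'])+4Mh/\iota^2+\{e_M(w)+e_M(w')\}/\iota .
$$

By (4) and the symmetry of $c_M$, both $g([w])+g^*([w'])$ and $g([w'])+g^*([w])$ are at least $c_M([w],[w'])$. Averaging these two inequalities gives (2).

Since $|c_M|\le AM$, each of $g$ and $g^*$ has oscillation at most $2AM$. Also $0\le e_M\le B$ on $\{\rho\le B\}$. This proves the second claim. ∎

### B.4: A uniform deviation bound

In B.4 and B.5, assume $\|\rho\|_q\le\mu$ with $q\ge2$ and, without loss of generality, $\mu\ge1$. Constants $C$ may change from line to line and depend only on the quantities listed in Proposition 2. They depend on $\eta$ polynomially, through $A$ and the first two derivatives of $\psi$.

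Let $\widehat P_t$ be the empirical law of the records in fold $t$. These records are independent, because they come from distinct blocks in Step 1 of Algorithm 1. Since $K_t\ge K/3$,

$$
\widehat P_t\le6P_K\quad\text{as measures.} \tag{8}
$$

For even $K$ we have $\mathbb E\widehat P_t=P_K$. For odd $K$, these two measures are within $1/K$ in total variation.

Let $\mathcal G_M$ be the class of functions $\max_l\{c_M(\cdot,v_l)-y_l\}$ on $\mathcal W_M$, where the maximum is over any finite collection of $v_l\in\mathcal W_M$ and $y_l\in\mathbb R$. Define

$$
\Delta_{t,M}=\sup_{f\in\mathcal G_M}\big|(\widehat P_t-P_K)f(w^M)\big|+\big|(\widehat P_t-P_K)e_M\big| .
$$

**Lemma 3.** *For each fixed $M\in\{1,2,4,\dots\}$,*

$$
\mathbb E\Delta_{t,M}\le CK^{-1/2}\{M+\sqrt M(\log K)^{3/2}\}.
$$

*If cluster sizes are at most $n$, then $\mathbb E\Delta_{t,M}\le CMK^{-1/2}$, with $C$ depending also on $n$.*

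*Proof.* By independence and (8), $\widehat P_te_M$ has variance at most $C/K$. Its bias is at most $\|\rho\|_\infty/K\le CK^{-1/2}$. This handles the second term.

For the first term, we may subtract constants and restrict attention to $f$ with $|f|\le AM$. The bias is then at most $CM/K$. By symmetrization, it remains to bound a Rademacher average.

*Step 1: convexity after rescaling.* Fix the two labels of $w$, and write $d=(d_T,d_C)$ and $r=(r_T,r_C)$. Because $\psi$ vanishes below $\iota/2$, the function $\psi(u)/u$, extended by zero, has two bounded continuous derivatives. For every $v\in\mathcal W_M$ we can therefore write

$$
c_M(w,v)=M\,a_v(d)+r^\top b_v(d),
$$

where $a_v$, $b_v$ and their first two derivatives are bounded by $C$, uniformly in $v$ and $M$.

Fix $R\in[1,M]$ and restrict to $\rho\le R$. Change variables to

$$
z=(\sqrt M\,d,\ r/\sqrt R)\in[0,\sqrt M]^2\times[-\sqrt R,\sqrt R]^2 .
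$$

In these coordinates, the $dd$, $dr$ and $rr$ blocks of the Hessian of $c_M(\cdot,v)$ are bounded by $C(M+R)/M$, $C\sqrt{R/M}$ and $0$. All three are bounded by a constant. Hence, for some constant $C_0$, the function $\phi(z)=f(z)+C_0|z|^2$ is a maximum of smooth convex functions.

Let $\xi(z)$ be the gradient of a function attaining this maximum at $z$. It is a subgradient of $\phi$. Its first two coordinates are bounded by $C\sqrt M$ and its last two by $C\sqrt R$.

*Step 2: entropy.* Let $0<\delta\le AM$. The range of $z+\xi(z)$ can be covered by

$$
N\le C(M/\delta)(1+R/\delta)
$$

cubes of diameter $\sqrt\delta$. For each cube that meets the range, choose one point $z^\circ$ mapped into it. If $z$ is mapped into the same cube, convexity gives

$$
0\le\phi(z)-\phi(z^\circ)-\xi(z^\circ)^\top(z-z^\circ)\le\{\xi(z)-\xi(z^\circ)\}^\top(z-z^\circ)\le\delta/4 .
$$

The last inequality uses $4a^\top b\le|a+b|^2$. Thus $\phi$ is within $\delta/4$ of a maximum of $N$ affine functions.

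Their intercepts are bounded by $CM$ and their slopes by $C\sqrt M$. Round the intercepts to multiples of $\delta/10$ and the slopes to multiples of $\delta/(10\sqrt M)$. This changes the maximum by at most $\delta/2$ and leaves at most $(CM/\delta)^{5N}$ possibilities. The supremum-norm covering number of the restricted class therefore satisfies

$$
\log\mathcal N(\delta)\le C(M/\delta)(1+R/\delta)\log(CM/\delta). \tag{9}
$$

*Step 3: chaining.* Take $m\le K$ fixed points $v_i$ in this region and independent uniform signs $\epsilon_i$. Dudley's entropy bound states that, for $0<\delta_0\le AM$,

$$
\mathbb E\sup_f\Big|\sum_i\epsilon_if(v_i)\Big|\le C\Big\{m\delta_0+\sqrt m\int_{\delta_0}^{AM}\sqrt{\log\{2\mathcal N(\delta)\}}\,d\delta\Big\}.
$$

With $\delta_0=M/\sqrt K$, (9) bounds the right side by

$$
C\sqrt m\,\{M+\sqrt{MR}(\log K)^{3/2}\}. \tag{10}
$$

Divide the clipped records of fold $t$ by their labels and into the shells $\{\rho\le1\}$ and $\{R/2<\rho\le R\}$, $R=2,4,\dots,M$. Since $P_K\rho^2\le\mu^2$, shell $R$ contains at most $8K\mu^2/R^2$ records. The sums of $R^{-1}$ and $R^{-1/2}$ over powers of two converge. Summing (10) and dividing by $K_t$ proves the first claim.

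If cluster sizes are at most $n$, then $d$ takes a bounded number of values. Fix $d$ as well as the labels, and apply Step 2 to $z=r/\sqrt M$ in two dimensions. This gives $\log\mathcal N(\delta)\le C(M/\delta)\log(CM/\delta)$. The entropy integral is at most $CM$, which proves the second claim. ∎

### B.5: Proof of Proposition 2

*Part (a).* We use Theorem 11 of Maurer and Pontil (2009), rescaled. Let $X_1,\dots,X_m$, $m\ge2$, be independent, not necessarily identically distributed, with values in an interval of length $\Omega$. Let $V$ be their sample variance. Then, with probability at least $1-\delta$,

$$
\mathbb E\overline X\le\overline X+\sqrt{\frac{2V\log(2/\delta)}{m}}+\frac{7\Omega\log(2/\delta)}{3(m-1)} .
$$

Condition on the split and on the records outside fold $t$. Then $F_t$ and $\Omega_t$ are fixed, and the records in fold $t$ are independent. By Lemma 2, the conditional mean of $F_t(W_k)$ is at least $c(w_{k1},w_{k2})$.

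Apply the inequality with $\delta=\alpha/4$. With probability at least $1-\alpha/4$, the $t$th expression in braces in (6) is at least the average of $c(w_{k1},w_{k2})$ over fold $t$. A union bound and (1) give ${\rm pr}(\widehat U<\lambda_{\rm ACER})\le\alpha/2$. Negating the outcomes gives the same bound for $\widehat L$.

*Parts (b) and (c).* By symmetry, it suffices to bound the expression in braces in (6) for $t=2$. Let $M,g,g^*,F$ be constructed from fold 1.

Markov's inequality for $P_K$ gives the deterministic bound

$$
M\le\overline M=2\mu(2\sqrt K)^{1/q},\qquad\text{so that}\qquad Mh\le\overline M/\sqrt K\le C\varepsilon_K .
$$

Let $\Delta$ be the sum of $\Delta_{t,M'}$ over $t=1,2$ and all powers of two $1\le M'\le\overline M$. This accounts for the data-dependent choice of $M$. By Lemma 3 and geometric summation,

$$
\mathbb E\Delta\le CK^{-1/2}\{\overline M+\overline M^{1/2}(\log K)^{3/2}\}. \tag{11}
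$$

For $q<\infty$, $\overline M$ grows as a power of $K$, so (11) is at most $C\varepsilon_K$. For $q=\infty$, it is at most $C\varepsilon_K(\log K)^{3/2}$. With bounded cluster sizes, the logarithmic term is absent.

The choice of $M$ gives $\widehat P_1(\rho>M)\le3/\sqrt K$. Hölder's inequality and (8) yield

$$
\widehat P_1e_M\le6^{1/q}\mu(3/\sqrt K)^{1-1/q}\le C\varepsilon_K .
$$

Consequently,

$$
\max(P_Ke_M,\ \widehat P_2e_M)\le C\varepsilon_K+\Delta. \tag{12}
$$

The derivative bounds in Step 1 of B.4 give $|f([w])-f(w^M)|\le CMh$ for every $f\in\mathcal G_M$. Both $g$ and $g^*$ belong to $\mathcal G_M$. From (5) and (12),

$$
\widehat P_2F\le\widehat P_1(g+g^*)([w])+C(\varepsilon_K+\Delta). \tag{13}
$$

Dual feasibility gives $g(v_l)\le x_l$. Also $g(v')\ge c_M(v',v_l)-y_l$ for every $v'$, so $g^*(v_l)\le y_l$. Therefore

$$
\widehat P_1(g+g^*)([w])\le T_M(v_1,\dots,v_{K_1}). \tag{14}
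$$

Now apply construction (4) to an optimal dual solution for all $2K$ clipped population records. Call the resulting functions $f,f^*\in\mathcal G_M$. The argument for (14) gives

$$
P_K(f+f^*)(w^M)\le T_M(w_{11}^M,\dots,w_{K2}^M).
$$

Moreover, $f(v)+f^*(v')\ge c_M(v,v')$ for all $v,v'\in G$. The values $f(v_l),f^*(v_l)$ are thus feasible for the training dual. It follows that

$$
\begin{aligned}
T_M(v_1,\dots,v_{K_1})&\le\widehat P_1(f+f^*)([w])\\
&\le T_M(w_{11}^M,\dots,w_{K2}^M)+C(\varepsilon_K+\Delta)\\
&\le U_{\iota-\eta}(P_K)+C(\varepsilon_K+\Delta),
\end{aligned}\tag{15}
$$

where the last step uses Lemma 1 and (12).

Finally, (5) and (8) give $V_2\le C(M^2+\widehat P_2\rho^2)\le CM^2$. Hence

$$
\sqrt{\frac{2V_2\ell}{K_2}}+\frac{7\Omega_2\ell}{3(K_2-1)}\le C(\varepsilon_K+B/K). \tag{16}
$$

Combining (13)–(16), and arguing likewise for the other fold and the lower endpoint, gives

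$$
{\rm exc}_{\iota-\eta}\le C(\varepsilon_K+\Delta+B/K).
$$

Taking expectations and using (11) proves (b). Under the conditions of (c), the relations $\sim_{\iota-\eta}$ and $\sim_\iota$ agree on the support of $P_K$. Thus ${\rm exc}_{\iota-\eta}={\rm exc}_\iota$, which proves (c). ∎

### B.6: Proof of Corollary 1

Almost surely, $P_K\to P$ weakly and $P_K\rho^q\to P\rho^q$. Write $\eta_K=\iota/(2\log K)$. The constant in Proposition 2(b) is then at most a power of $\log K$. Applying that result conditionally on the population gives

$$
\widehat U\le U_{\iota-\eta_K}(P_K)+o_p(1).
$$

Let $\pi_K$ attain $U_{\iota-\eta_K}(P_K)$. Almost surely this sequence is tight, and every weak limit is symmetric with marginals $P$. Every limit is also supported on the closed set $\{w\sim_\theta w'\}$ for each $0<\theta<\iota$, so it belongs to $\Pi_\iota(P)$.

On $\{w\sim_{\iota/2}w'\}$, the function $c$ is continuous and $|c|\le2\{\rho(w)+\rho(w')\}/\iota$. It is therefore uniformly integrable under $\pi_K$. Hence $\limsup_KU_{\iota-\eta_K}(P_K)\le U_\iota(P)$ almost surely, and $\widehat U\le U_\iota(P)+o_p(1)$.

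For the reverse inequality, under every element of $\Pi_\iota(P)$,

$$
{\rm pr}(\|\rho\|_\infty>\sqrt K)\le2KP(\rho>\sqrt K)\to0 .
$$

By Proposition 2(a), Proposition 1 applies to Algorithm 1 at any fixed level $\alpha'$. By (16), changing the level from $\alpha$ to $\alpha'$ changes $\widehat U$ by $o_p(1)$. Since $\alpha'$ is arbitrary, ${\rm pr}\{\widehat U\ge U_\iota(P)-\delta\}\to1$ for every $\delta>0$. The proof for $\widehat L$ is the same. ∎

### B.7: Proof of Proposition 3

Both parts compare two laws for sampling pairs, as in Le Cam's method. The two records of each pair are put in random order. Covariates and the two encouragement doses are the same in all pairs. Within a cluster, all individuals have the same outcome, and the treated individuals are the lowest-numbered ones. The full data from pair $k$ are then determined by $W_k$ and the encouragement coin, which is independent of $W_k$. It suffices to compare the laws of the records.

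*Part (a).* Put

$$
m=\lceil n\iota\rceil,\qquad \kappa=(1-\alpha)/2,\qquad p=\kappa/\sqrt K,\qquad H=\mu(2p)^{-1/q}.
$$

Since $m+1\le n$, the following are records of clusters of size $n$:

$$
a=\big(\tfrac{m+1}n,0,0,0\big),\qquad a^*=\big(\tfrac{m+1}n,0,H,0\big),\qquad b=\big(\tfrac mn,\tfrac1n,0,0\big).
$$

All combinations are $\iota$-compatible except $b$ with itself. Define two sampling laws.

- Under $\pi_0$, a pair has records $\{a^*,b\}$ with probability $2p$, and $\{a,b\}$ otherwise.
- Under $\pi_1$, a pair has records $\{a^*,a^*\}$ with probability $p$, and $\{a,b\}$ otherwise.

The corresponding laws of one observed record on $(a^*,a,b)$ are

$$
\big(p,\ \tfrac12-p,\ \tfrac12\big)\qquad\text{and}\qquad\big(p,\ \tfrac{1-p}2,\ \tfrac{1-p}2\big).
$$

The chi-square divergence of the first from the second is $p^2/(1-p)\le2p^2$. This also bounds the Kullback–Leibler divergence. By Pinsker's inequality, the laws of the $K$ observations are within $\sqrt{Kp^2}=\kappa$ in total variation.

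Since $Kp\to\infty$, we have $P_K(\{a^*\})/p\to1$ in probability under both laws. Thus $\|\rho\|_q\le\mu$ with probability tending to one. Furthermore, $\lambda_{\rm ACER}=\lambda_i\{1+o_p(1)\}$ under $\pi_i$, where

$$
\lambda_0=\frac{pHn}{m},\qquad\lambda_1=\frac{pHn}{m+1}.
$$

The gap $\gamma=\lambda_0-\lambda_1$ is a positive constant times $\varepsilon_K$.

In every population drawn from $\pi_0$, exactly half of the records equal $b$. Since $b$ is incompatible with itself, every element of $\Pi_\iota(P_K)$ joins $a$ and $a^*$ only to $b$. Hence $L_\iota(P_K)=U_\iota(P_K)=\lambda_{\rm ACER}$.

By honesty, the event $\{\widehat L\le\lambda_1+\gamma/3\}$ has probability at least $1-\alpha-o(1)$ under $\pi_1$. Its probability under $\pi_0$ is therefore at least $1-\alpha-\kappa-o(1)=\kappa-o(1)$. Under $\pi_0$, with probability tending to one, the population belongs to the class and $L_\iota(P_K)\ge\lambda_0-\gamma/3$. Averaging over populations shows that some member of the class with equal bounds has

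$$
\mathbb E({\rm exc}_\iota)\ge\{\kappa-o(1)\}\gamma/3 .
$$

*Part (b).* Let all clusters have size $n=4K^3$. Draw $u_k$ uniformly from the $K^3$ multiples of $1/n$ in $[0,1/4)$. Independently draw $y_k$ uniformly from $\{0,1\}$. Give pair $k$ the records

$$
a_k=(u_k+\tfrac14,\ \tfrac14,\ 0,\ y_k),\qquad b_k=(x_k,\ u_k,\ 0,\ 0).
$$

Under $\pi_0$ set $x_k=1-y_k/2$, and under $\pi_1$ set $x_k=(1+y_k)/2$. In both cases $a_k\sim_{1/4}b_k$. Also, $x_k$ is uniform on $\{1/2,1\}$ and independent of $u_k$, so the observed data have the same law under $\pi_0$ and $\pi_1$.

We have $c(a_k,b_k)=-y_k/\{2(x_k-1/4)\}$. Thus $\lambda_{\rm ACER}$ converges in probability to $-1$ under $\pi_0$ and to $-1/3$ under $\pi_1$.

No $a_k$ is $1/4$-compatible with any $a_l$. Every element of $\Pi_{1/4}(P_K)$ therefore joins the $a$-records to the $b$-records. Compatibility of $a_k$ with $b_l$ requires $u_k\ge u_l$. The two sides have the same mean under the coupling, so $u_k=u_l$ on its support. With probability at least $1-1/K$ the $u_k$ are distinct, and then $U_{1/4}(P_K)=\lambda_{\rm ACER}$.

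Honesty under $\pi_1$ gives $\widehat U\ge-5/12$ with probability at least $1-\alpha-o(1)$, and the same holds under $\pi_0$. Under $\pi_0$, $U_{1/4}(P_K)\le-11/12$ with probability tending to one. Hence ${\rm exc}_{1/4}\ge1/2$ with probability at least $1-\alpha-o(1)$. Averaging over populations completes the proof. ∎
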